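# Ricci Flow Recovers Communities at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature-based clustering evolves edge weights under Ollivier's Ricci flow and cuts the edges that become long. Its existing guarantees concern highly symmetric or dense graphs. We analyze the same flow, started from unit weights, on sparse assortative block models with single or mixed memberships. Expected degrees range from the connectivity threshold up to order $n^{1/30}$. In this regime no edge ever becomes long, and the communities appear instead in the way the curvature approaches a constant. We prove a formula for the centered node curvature that holds at every node and at every iteration beyond $C\log n$. It implies that the sign of this curvature recovers two planted communities exactly, down to the information-theoretic threshold and with no refinement step. It also gives exact recovery of any fixed number of blocks, and uniformly consistent estimates of mixed memberships without constructing the line graph.

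## 1 Introduction

Discrete Ricci flow is a widely used geometric method for community detection (Ni et al., 2019; Tian, Lubberts and Weber, 2025). Its usual justification is that edges between communities have low curvature and are stretched by the flow. Tian, Lubberts and Weber, hereafter TLW, prove this for a symmetric family of linked cliques, and they treat overlapping communities by passing to the line graph. Among their future directions are understanding curvature in random graph models and avoiding the construction of the line graph.

These directions lead to a basic question. Can Ricci flow find communities in sparse random graphs as well as the best statistical methods do? At first sight it cannot. At logarithmic degree almost no edge lies on a short cycle, so the curvature of a typical edge depends only on the degrees of its endpoints.

We show that it can, provided that the communities are read from the node curvature. The starting point is the remark of TLW that their combinatorial bound on transport cost is exact on weighted trees. On a sparse graph this makes the Ricci flow a small nonlinear perturbation of a random walk on the line graph. The curvature therefore diffuses, and its slowest modes are those that distinguish the communities.

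There are two main difficulties. First, unit initial weights carry no information, so we must prove that the graph's own fluctuations excite a slow mode. Second, exact recovery requires control at every node, over arbitrarily many steps of a nonlinear and nonsmooth iteration.

### 1.1 Overview and Summary of Contributions

1. We give a first-order formula for node curvature along the flow, uniform over nodes and late iterations (Theorem 2.2). It covers all step sizes in $(0,1]$ and the weight-dependent neighborhood measures used in practice.
2. We show that the sign of the centered node curvature attains the exact recovery threshold of the two-block model, and the minimax error exponent below it (Corollary 2.3).
3. For degrees $\omega(\log n)$, we recover any fixed number of blocks (Corollary 2.4) and estimate mixed memberships (Corollary 2.5).
4. Along the way, we relate the Ricci flow of a sparse graph to diffusion on its line graph (Section 4).

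## 2 Clustering on Graphs

Let $G=(V,E)$ have $n$ nodes, adjacency matrix $A$ and degrees $d_x$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

### 2.1 Block Models

**Definition 2.1 (Mixed-membership block model).** Fix a symmetric positive definite $k\times k$ matrix $B$ with positive entries. Each node has a probability vector $\theta_x\in\mathbb R^k$, and is *pure* if $\theta_x$ is a coordinate vector. Distinct nodes are joined independently with probability
$$\bar A_{xy}=\frac dn\,\theta_x^\top B\theta_y .$$

When all nodes are pure, this is the stochastic block model. Put $\Delta_x=\frac1n\sum_y\theta_x^\top B\theta_y$, so that $x$ has expected degree about $d\Delta_x$. For a fixed $c_0>0$ we assume
$$\frac1n\sum_x\theta_x\theta_x^\top\succeq c_0I,\qquad d\min_x\Delta_x\ge(1+c_0)\log n,\qquad d\le n^{1/30}.\tag{M}$$
The relevant functions of the memberships are
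$$\mathcal V=\{x\mapsto \ell^\top\theta_x/\Delta_x:\ \ell\in\mathbb R^k\},\qquad \mathcal V_0=\Big\{f\in\mathcal V:\ \sum_x\Delta_xf(x)=0\Big\}.$$
The space $\mathcal V$ contains the constants and $1/\Delta$. When all nodes are pure, it consists of the functions that are constant on blocks.

### 2.2 Ricci Flow and Node Curvature

Fix $\alpha\in[0,1)$, $p\ge0$ and $\nu\in(0,1]$, and put $g(s)=e^{-s^p}$. For edge weights $w$ with path metric $\operatorname{dist}_w$, define
$$\pi_{xy}=\frac{g(\operatorname{dist}_w(x,y))}{\sum_{z\sim x}g(\operatorname{dist}_w(x,z))},\qquad \mu_x=\alpha\delta_x+(1-\alpha)\sum_{y\sim x}\pi_{xy}\delta_y .$$
Ollivier's (2009) curvature is $\kappa(xy)=1-W_1(\mu_x,\mu_y)/\operatorname{dist}_w(x,y)$, where $W_1$ is the transport distance for $\operatorname{dist}_w$.

Start from $w_0\equiv1$. Obtain $w_{t+1}$ by rescaling the weights $(1-\nu\kappa_t)\operatorname{dist}_{w_t}$ to have mean one. This is the flow in Algorithm 1 of TLW. Let $\bar\kappa_t$ and $s_t$ be the mean and standard deviation of $\kappa_t$ over the edges. The *centered node curvature* is
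$$R_t(x)=\sum_{y\sim x}\big(\kappa_t(xy)-\bar\kappa_t\big).$$

**Theorem 2.2.** *Assume (M) and $k\ge2$. There are constants $C,c>0$ and a sequence $\varepsilon_n\to0$ such that the following hold whp.*

1. *For all $t$ and $e$, $|w_t(e)-1|\le C/\log d$. The weights converge to a metric of constant curvature.*
2. *For every $t\ge C\log n$ we have $s_t>0$, and there is $f_t\in\mathcal V_0$ with $c\le\max|f_t|\le C$ and*
$$\max_{x\in V}\Big|\frac{R_t(x)}{s_t}-\sum_{y\sim x}f_t(y)\Big|\le\varepsilon_nd.$$

In the corollaries below, $t\ge C\log n$ is arbitrary. For example, $t=\lceil\log^2n\rceil$ requires no knowledge of the parameters.

### 2.3 Single-Membership Node Clustering

**Corollary 2.3 (Sharp threshold).** *Take two blocks of size $n/2$, with edge probabilities $a\log n/n$ within blocks and $b\log n/n$ between them, where $a>b>0$ and $a+b>2$. Whp, clustering by the sign of $R_t$ misclassifies at most*
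$$n^{1-(\sqrt a-\sqrt b)^2/2+o(1)}$$
*nodes. In particular, it recovers the blocks exactly if $\sqrt a-\sqrt b>\sqrt2$.*

No algorithm achieves exact recovery whp when $\sqrt a-\sqrt b<\sqrt2$ (Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2016). The exponent above is the minimax exponent of Zhang and Zhou (2016).

For $k$ blocks, start from the partition $\{V\}$ and repeat the following $k-1$ times:

1. Run the flow from unit weights on the subgraph induced by each part.
2. Select the part with the largest ratio $s_{2t}/s_t$, where $0/0=0$.
3. Split that part at the largest gap between consecutive values of $R_t$.

**Corollary 2.4.** *Assume (M), that all nodes are pure, and that $d/\log n\to\infty$. Whp this procedure returns the $k$ blocks.*

### 2.4 Mixed-Membership Node Clustering

One run of the flow gives one linear coordinate of the memberships. To obtain more, divide $V$ in advance into $m$ nearly equal parts $V_i$, and compute $R_t^{(i)}$ on each induced subgraph. Define $\Gamma(x)\in\mathbb R^m$ by
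$$\Gamma_i(x)=\frac1{d_x}\sum_{y\sim x,\ y\in V_i}\frac{R^{(i)}_t(y)}{\max|R^{(i)}_t|}.$$
Choose $k$ of these points that span a simplex of maximal volume. Let $\hat\theta_x$ be the barycentric coordinates of the projection of $\Gamma(x)$ onto their affine hull.

**Corollary 2.5.** *Suppose that $k\ge2$, $d/\log n\to\infty$ and $d\le n^{1/30}$.*

1. *Under (M), whp $R_t(x)/(ds_t)=\ell^\top\theta_x+o(1)$ uniformly in $x$, where $c\le|\ell|\le C$ and $\sum_x\ell^\top\theta_x=0$. If $k=2$ and each community has a pure node, then rescaling $R_t$ affinely onto $[0,1]$ estimates all memberships with uniform error $o(1)$, up to relabeling.*
2. *Let $B=(a-b)I+b\mathbf 1\mathbf 1^\top$ with $a>b>0$. Let the $\theta_x$ be i.i.d. from a fixed permutation-invariant law whose support contains the pure memberships, such as a symmetric Dirichlet law. For each fixed $m$, with probability at least $1-C/m-o(1)$, we have $\max_x|\hat\theta_x-\theta_x|=o(1)$ up to relabeling. Here $C$ does not depend on $m$.*

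## 3 Related Work

**Curvature-based community detection.** Ni et al. (2019) and TLW prove guarantees for explicit graphs built from cliques. The closest block model result is due to Kotharkar (2026). It treats a fixed number of curvature reweighting steps, keeps the transport metric fixed, and assumes $n\bar p^3\gg\log n$ for the mean edge probability $\bar p$. Gosztolai and Arnaudon (2021) approach sparse graphs by changing the curvature, replacing neighborhoods with diffusion measures. We know of no earlier guarantee for the standard flow at logarithmic degree.

**Discrete Ricci flow.** Li and Münch (2024) prove convergence with surgery when the neighborhood measures are fixed. On trees, such flows reduce to linear systems (Bai, Liu and Lai, 2026; see also Bai, Cheng and Hua, 2026).

**Line graphs.** The walk on edges that appears below was used for overlapping communities by Evans and Lambiotte (2009). Bhandari and Raha (2026) propose a different edge diffusion as an empirical substitute for Ricci flow.

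**Spectral methods.** Reading communities from the increments of an averaging process is an idea of Becchetti et al. (2020), whose process is linear and randomly initialized. Appendix B adapts the leave-one-out method of Abbe, Fan, Wang and Zhong (2020), who showed that an adjacency eigenvector attains the exact recovery threshold. Deng, Ling and Strohmer (2021) proved the analogue for Laplacians. Appendix A combines a Lyapunov–Perron estimate with a coupling in the spirit of Chatterjee (2019). The last step of Section 2.4 is a form of vertex hunting (Jin, Ke and Luo, 2017).

## 4 Ricci Flow as Diffusion on the Line Graph

For a function on $V$ or $E$, let $\langle u\rangle$ be its average. Write $\langle u,u'\rangle=\langle uu'\rangle$ and $\|u\|_q=\langle|u|^q\rangle^{1/q}$. Products and inequalities of functions are pointwise. Constants $C,c>0$ depend only on the fixed parameters, and $n$ is large. Every $o(1)$ is uniform in time and over the graphs considered. By (M), all the norms $\|\cdot\|_q$ are uniformly equivalent on $\mathcal V$. This section also allows $k=1$.

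### 4.1 Admissible Graphs

A cycle is *short* if it has at most six edges. Let $S$ be the set of edges on short cycles. For a large constant $C_0$, call $G$ *admissible* if:

- (A1) $d/C_0\le d_x\le C_0d$ for all $x$;
- (A2) $\|A-\bar A\|_{2\to2}\le C_0\sqrt d$;
- (A3) distinct short cycles are vertex-disjoint, and $|S|\le d^7$.

**Lemma 4.1.** *Under (M), $G$ is admissible whp.*

*Proof.* Chernoff bounds and (M) give (A1). For (A2) we use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $d'/n$, and $d'\ge c\log n$, then whp $\|A-\mathbb EA\|_{2\to2}\le C\sqrt{d'}$. The diagonal of $\bar A$ is negligible.

Next, $\mathbb E|S|=O(d^6)$. Two intersecting short cycles form a graph with at most eleven vertices and more edges than vertices. The expected number of such subgraphs is $O(d^{12}/n)=o(1)$. ∎

The rest of this section is deterministic and concerns an admissible graph.

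### 4.2 The Random Walk on Edges

For $u:E\to\mathbb R$ and $f:V\to\mathbb R$, set
$$Du(x)=\frac1{d_x}\sum_{y\sim x}u(xy),\qquad Uf(xy)=\frac{f(x)+f(y)}2,\qquad Pf(x)=\frac1{d_x}\sum_{y\sim x}f(y).$$
By (A1) these maps are bounded in every $\|\cdot\|_q$. We have $DU=(I+P)/2$, while $UD$ is a symmetric random walk on the line graph. Define
$$\gamma=\frac{\nu(1-\alpha)}{1+2\nu(1-\alpha)}\in(0,\tfrac13],\qquad J=(1-2\gamma)I+2\gamma UD,$$
$$J_0u=Ju-\langle u\rangle,\qquad Qu=\tfrac12\big(Ju+\langle u\rangle\big).$$
The matrices $J$ and $Q$ are symmetric and stochastic. Put
$$\lambda_*=\frac{c_0\lambda_{\min}(B)}{2\max B_{ij}},\qquad\rho_0=1-\gamma,\qquad\rho_*=\rho_0+\gamma\lambda_* .$$
Then $DJ=(\rho_0I+\gamma P)D$. Finally, write $P=P_0+N$, where $P_0(x,y)=\bar A_{xy}/(d\Delta_x)$.

**Lemma 4.2.** *We have $\|N\|_{2\to2}\le Cd^{-1/2}$. The matrix $J_0$ has $k-1$ eigenvalues in $[\rho_*,1-c]$, and all others lie in $[0,\rho_0+o(1)]$. Let $\Pi$ be the orthogonal projection for the former eigenvalues. Every unit vector in one of the spaces $\operatorname{ran}\Pi$ and $U\mathcal V_0$ is within $o(1)$ of the other space.*

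*Proof.* Applying (A2) to the constant vector gives
$$\|(d_x/d-\Delta_x)_x\|_2\le Cd^{-1/2}.\tag{4.1}$$
The bound on $N$ follows from
$$N_{xy}=\frac{(A-\bar A)_{xy}}{d_x}+\Big(\frac1{d_x}-\frac1{d\Delta_x}\Big)\bar A_{xy}.$$

The stochastic matrix $P_0$ has range $\mathcal V$ and is self-adjoint for the weights $\Delta_x$. Its nonzero eigenvalues are those of $B\cdot\frac1n\sum_x\theta_x\theta_x^\top/\Delta_x$, so they are at least $2\lambda_*$. Its entries are at least $c/n$, so its second eigenvalue is at most $1-c$. The eigenvalues of $P$ are real and differ from those of $P_0$ by $o(1)$. Since $UD$ and $DU$ have the same nonzero spectrum, the eigenvalues of $J$ other than $1-2\gamma$ are the numbers $\rho_0+\gamma\lambda$ with $\lambda\in\operatorname{spec}P\setminus\{-1\}$. Passing to $J_0$ replaces the eigenvalue $1$ by $0$.

Let $f\in\mathcal V_0$ be a unit vector. Then $\langle Uf\rangle=o(1)$ by (4.1), and $\|Uf\|_2\ge c\|DUf\|_2\ge c$. If $P_0f=\lambda f$, then $\|J_0Uf-(\rho_0+\gamma\lambda)Uf\|_2=o(1)$. So $U\mathcal V_0$ is close to $\operatorname{ran}\Pi$, and both have dimension $k-1$. ∎

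To control individual entries we use the norm
$$\|u\|_*=\|u\|_\infty+\sqrt n\,d^{-4}\|u\|_2 .$$

**Lemma 4.3.** *Fix $\rho\in(\rho_0,\rho_*)$.*

(a) *Suppose $\|K-J_0\|_{2\to2}+\|K-J_0\|_{\infty\to\infty}=o(1)$. Let $\Pi_K$ be the spectral projection of $K$ for the eigenvalues outside $|z|=\rho$. For large $n$ it does not depend on $\rho$. In each of the norms $\|\cdot\|_2$, $\|\cdot\|_{40}$ and $\|\cdot\|_*$, for all $t\ge0$,*
$$\|\Pi_K-\Pi\|=o(1),\qquad\|K^t(I-\Pi_K)\|\le C\rho^t,\qquad\|K^{-t}\Pi_K\|\le C\rho^{-t}.$$
*Here the inverse is taken on $\operatorname{ran}\Pi_K$.*

(b) *Let $q\in\{2,40\}$. If $\|\xi_{t+1}-J_0\xi_t\|_q\le o(1)\|\xi_t\|_q+a_t$ for $0\le t<T$, then*
$$\max_{t\le T}\rho^{-t}\|\xi_t\|_q\le C\Big(\|\xi_0\|_q+\rho^{-T}\|\xi_T\|_2+\max_{t<T}\rho^{-t}a_t\Big).$$

*Proof.* Suppose $(z-J_0)u=h$ with $|z|\ge\rho$, and let $f=Du$. Then
$$(z-\rho_0)f=\gamma Nf+\big(Dh+\gamma P_0f-\langle u\rangle\big),\qquad(z-1+2\gamma)u=h+2\gamma Uf-\langle u\rangle.$$
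We have $\|P_0f\|_\infty\le C\|f\|_2$ and $\|N\|_{\infty\to\infty}\le2$. Interpolation gives $\|N\|_{40\to40}=o(1)$, so
$$\|u\|_{40}\le C(\|h\|_{40}+\|u\|_2).\tag{4.2}$$
Next, iterate the equation for $f$ eight times and use $\|N^8f\|_\infty\le\sqrt n\|N^8f\|_2$. This gives
$$\|u\|_*\le C(\|h\|_\infty+\sqrt n\,d^{-4}\|u\|_2).$$

On $|z|=\rho$, Lemma 4.2 gives $\|u\|_2\le C\|h\|_2$. So the resolvent of $J_0$ is bounded there in all three norms. The difference $K-J_0$ is $o(1)$ in these norms, so the resolvent of $K$ differs from that of $J_0$ by $o(1)$. Integrating $z^{\pm t}(z-K)^{-1}$ around the circle proves the bounds in (a). Projections for different radii are nested and have equal rank, so they coincide.

For (b), put $h_j=\xi_{j+1}-J_0\xi_j$. Then
$$\xi_t=J_0^t(I-\Pi)\xi_0+J_0^{t-T}\Pi\xi_T+\sum_{j<t}J_0^{t-1-j}(I-\Pi)h_j-\sum_{t\le j<T}J_0^{t-1-j}\Pi h_j.$$
Apply (a) with a radius below $\rho$ to the terms with $I-\Pi$, and with a radius above $\rho$ to the others. Applying (4.2) to eigenvectors gives $\|\Pi\xi_T\|_{40}\le C\|\xi_T\|_2$. Sum the geometric series and absorb the $o(1)$ term. ∎

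### 4.3 Linearizing the Flow

Let $\mathcal B(\eta)=\{w:\|w-1\|_\infty\le\eta\}$, with $\eta\le1/10$. For such weights every edge is a shortest path. One step of the flow is therefore
$$F(w)=\Phi(w)/\langle\Phi(w)\rangle,\qquad\Phi(w)=(1-2\gamma)(1-\nu\kappa)w.$$
Put $M_x=\sum_{z\sim x}\pi_{xz}w_{xz}$.

**Lemma 4.4.** *On $\mathcal B(1/10)$ we have $\Phi=\Psi+r$, where*
$$\Psi(w)(xy)=(1-2\gamma)w_{xy}+\gamma(M_x+M_y)-2\gamma w_{xy}(\pi_{xy}+\pi_{yx}).$$
*The remainder is supported on $S$ and satisfies $|r|\le C/d$. For $1\le q\le\infty$,*
$$\|r(w')-r(w)\|_q\le Cd^{-1}\|w'-w\|_q .$$

*Proof.* Fix an edge $xy$. Call a neighbor $z\ne y$ of $x$ *pendant* if no short cycle contains both $zx$ and $xy$. A geodesic from $z$ to the closed neighborhood of $y$ has length at most $3.3$, so it has at most three edges. If $z$ is pendant, this geodesic passes through $x$, since otherwise it would close such a cycle.

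Moving the mass at $z$ to $x$ therefore lowers the optimal cost by exactly $\mu_x(z)w_{xz}$. Do this for all pendant neighbors of $x$, and likewise for $y$, obtaining measures $\mu'_x$ and $\mu'_y$.

If $xy\notin S$, these measures live on $\{x,y\}$. Their transport cost is $(1-\mu_x(y)-\mu_y(x))w_{xy}$, which gives $\Phi=\Psi$ at $xy$.

Otherwise $xy$ lies on a unique short cycle $Z$, and the measures live on at most four consecutive vertices of $Z$. Distances between these vertices are realized within $Z$, because a geodesic leaving $Z$ would contradict (A3). Every coupling puts mass at least $1-C/d$ on $(x,y)$. Remove exactly this amount.

Now $r(xy)$ is a combination of boundedly many terms. Each is either a mass $O(1/d)$ times a weight, or a transport cost between measures of total mass $O(1/d)$. The masses are $O(1/d)$-Lipschitz in the supremum norm of the weights meeting $Z$. A transport cost is Lipschitz in the masses with constant the diameter, and in the distances with constant the total mass. Thus $|r|\le C/d$ and
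$$|r(w')-r(w)|(xy)\le Cd^{-1}\max_{e\text{ meets }Z}|w'_e-w_e|.$$
Each edge meets at most two short cycles, so the norm bound follows. ∎

To handle edge deletions, we introduce multiplicities $\chi\in[0,1]^E$ with $D\chi\ge1/2$. Define
$$\Psi(w,\chi)(xy)=(1-2\gamma)w_{xy}+\gamma\sum_{z\in\{x,y\}}\frac{D(\chi wg(w))(z)-2w_{xy}g(w_{xy})/d_z}{D(\chi g(w))(z)},$$
$$\hat F(w,\chi)=\Psi(w,\chi)\,\frac{\langle\chi\rangle}{\langle\chi\Psi(w,\chi)\rangle}.$$
For $\chi=1-\mathbf 1_X$, the restriction of $\Psi(w,\chi)$ to $E\setminus X$ is the map $\Psi$ of $G-X$. Write $\hat F(w)=\hat F(w,1)$, and let $\partial$ denote the derivative in $w$.

**Lemma 4.5.** *Let $w,w'\in\mathcal B(\eta)$ and $\xi=|w'-w|+|\chi'-\chi|$. Then*
$$|\partial\hat F(w)u-J_0u|\le C(\eta+1/d)\,Q|u|,\tag{4.3}$$
$$|\hat F(w',\chi')-\hat F(w,\chi)|\le CQ\xi,\tag{4.4}$$
$$|\partial\hat F(w',\chi')u-\partial\hat F(w,\chi)u|\le CQ(Q\xi\cdot Q|u|).\tag{4.5}$$
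*The map $F-\hat F$ is bounded by $CQ\mathbf 1_S$, and its increment from $w$ to $w'$ is bounded by $C\|w'-w\|_\infty Q\mathbf 1_S$. For $1\le q\le\infty$,*
$$\|F(w')-F(w)-J_0(w'-w)\|_q\le C(\eta+1/d)\|w'-w\|_q.\tag{4.6}$$

*Proof.* We compute
$$\frac{\partial M_x}{\partial w_{xz}}=\pi_{xz}\Big(1+\frac{g'(w_{xz})}{g(w_{xz})}(w_{xz}-M_x)\Big)=\frac{1+O(\eta)}{d_x}.$$
The Jacobian of the last term of $\Psi$ is entrywise at most $CJ/d$ in absolute value. Hence $|\partial\Psi-J|\le C(\eta+1/d)J$ entrywise. Since $\Psi=1+O(\eta+1/d)$ and $\langle Ju\rangle=\langle u\rangle$, the quotient rule gives (4.3).

Each $\Psi(w,\chi)(xy)$ is a smooth function of $w_{xy}$ and four neighborhood averages, with bounded derivatives. So its first derivative in a direction of pointwise size $\xi$ is at most $CQ\xi$. Its mixed second derivative in that direction and $u$ is at most $C\big(Q\xi\cdot Q|u|+Q(\xi|u|)\big)$. For $h\ge0$ we have $h\le6Qh$ and $\langle h\rangle\le2Qh$. The quotient rule and integration along a segment now give (4.4) and (4.5).

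The remaining claims follow from Lemma 4.4, (4.3) and the identity $F-\hat F=(r-\hat F\langle r\rangle)/\langle\Phi\rangle$. ∎

### 4.4 The Weights Stay Close to One

Write $v_t=w_{t+1}-w_t$ and $\epsilon=1/\log d$.

**Lemma 4.6.** *For all $t$, we have $w_t\in\mathcal B(C\epsilon)$ and $\|v_t\|_2\le C(1-c)^t/d$.*

*Proof.* By Lemma 4.2 and (4.6), $F$ contracts $\|\cdot\|_2$-distances by a factor $1-c$ on $\mathcal B(\eta_0)$, for a small constant $\eta_0$. Also $\|v_0\|_\infty\le C/d$.

Suppose that $w_0,\dots,w_t\in\mathcal B(\eta_0)$. Then the bound on $v_j$ holds for $j\le t$. Consequently
$$u=\max_{j\le t+1}|w_j-1|,\qquad h(x)=\max_{j\le t}|M_x(w_j)-1|$$
satisfy $\|u\|_2+\|h\|_2\le C/d$. In particular, $\langle\Phi(w_j)\rangle=1+O(1/d)$ for $j\le t$. Lemma 4.4 gives $u\le(1-2\gamma)u+2\gamma Uh+C/d$, so $u\le Uh+C/d$.

Let row $x$ of $\tilde P$ be $(\pi_{xy})_y$, evaluated at a time that attains $h(x)$. Then $\tilde P$ is stochastic, $\tilde P\le CA/d$ entrywise, and $h(x)\le\sum_y\tilde P_{xy}u(xy)$. It follows that $h\le\tilde Ph+C_1/d$. Therefore the functions
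$$h_i=(h-d^{-1/2}-iC_1/d)_+$$
satisfy $h_{i+1}\le\tilde Ph_i$.

All $h_i$ are supported on $Y=\{h>d^{-1/2}\}$, and $|Y|\le Cn/d$. By (A2), the submatrix of $A$ on $Y$ has norm at most $C\sqrt d$. Hence $\|h_{i+1}\|_2\le d^{-1/4}\|h_i\|_2$. For $i=\lceil2\log n/\log d\rceil$ we get $\|h_i\|_\infty\le\sqrt n\|h_i\|_2\le C/d$. Since $d\ge c\log n$,
$$\|u\|_\infty\le C(d^{-1/2}+i/d)\le C\epsilon<\eta_0 .$$
This closes the induction. ∎

## 5 Recovery Guarantees

### 5.1 The Slow Modes

The increments $v_t$ have mean zero. By Lemmas 4.5 and 4.6,
$$\|v_{t+1}-J_0v_t\|_q\le C\epsilon\|v_t\|_q .\tag{5.1}$$
Fix $\rho_0<\rho_1<\rho_2<\rho_3<\rho_*$. Let $w_\infty=\lim w_t$. Take $T=\lceil C\log n\rceil$ so large that
$$(\rho_1/\rho_2)^T\le n^{-3},\qquad(\rho_2/\rho_3)^T\le n^{-3},\qquad\|w_t-w_\infty\|_2\le1/n\quad(t\ge T).$$

Call $v$ *slow* if $\|\Pi v\|_2>\|(I-\Pi)v\|_2$. Lemma 4.2 and (5.1) give two implications.

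- If $v_t$ is slow, then $\|\Pi v_{t+1}\|_2\ge\rho_3\|\Pi v_t\|_2$ and $\|(I-\Pi)v_{t+1}\|_2\le\rho_1\|\Pi v_t\|_2$. So $v_{t+1}$ is slow.
- If $v_t$ is not slow, then $\|(I-\Pi)v_{t+1}\|_2\le\rho_1\|(I-\Pi)v_t\|_2$.

Call an admissible graph *degenerate* if $v_T$ is not slow, and put $\Xi=|E|^{1/40}$. On a degenerate graph, these implications and Lemma 4.3(b) with $q=40$ give
$$\|v_t\|_2\le2\rho_1^t\|v_0\|_2,\qquad\|v_t\|_\infty\le C\,\Xi\,\rho_1^t\qquad(t\le T).\tag{5.2}$$
On any other admissible graph,
$$0<\|v_j\|_2\le2\rho_3^{\,j-t}\|v_t\|_2\qquad(T\le j\le t).\tag{5.3}$$

**Proposition 5.1.** *If $k\ge2$, the probability that $G$ is admissible and degenerate tends to zero.*

The proof is in Appendix A. Deleting a sparse random set of edges barely changes the law of $G$, but it shifts the amplitude of a slow mode. So the graph is unlikely to be degenerate both before and after the deletion.

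**Proposition 5.2.** *Whp the following holds if $G$ is admissible and not degenerate. For every $t\ge2T$ there is $f\in\mathcal V$ with*
$$\|v_t\|_\infty+\|f\|_\infty\le C\|v_t\|_2,\qquad\|Dv_t-Pf\|_\infty=o(1)\|v_t\|_2 .$$

The proof is in Appendix B. It compares $v_t$ with the slow modes of $G-x$, which are independent of the edges at $x$.

### 5.2 Proof of Theorem 2.2

Part 1 follows from Lemmas 4.1 and 4.6, since a fixed point of $F$ has constant curvature.

For part 2, the definition of the flow gives
$$(1-2\gamma)(1-\nu\kappa_t)=\langle\Phi(w_t)\rangle\,(1+v_t/w_t).$$
As $w_t=1+O(\epsilon)$ and $\langle v_t\rangle=0$, on every admissible graph
$$\|\nu(1-2\gamma)(\kappa_t-\bar\kappa_t)+v_t\|_q\le C\epsilon\|v_t\|_q\qquad(q=2,\infty).\tag{5.4}$$
In particular, $\nu(1-2\gamma)s_t=(1+o(1))\|v_t\|_2$.

By Proposition 5.1 we may assume (5.3), so $s_t>0$ for $t\ge2T$. Take $f$ from Proposition 5.2. Since $\sum_xd_xDv_t(x)=0$ and $\sum_xd_xPf(x)=\sum_xd_xf(x)$, (4.1) gives $\langle\Delta f\rangle=o(1)\|v_t\|_2$. Subtracting a constant, we may assume $f\in\mathcal V_0$.

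The symmetric matrix $UD$ preserves $\operatorname{ran}\Pi$ and has eigenvalues at least $1/2$ there. Since $v_t$ is slow, $\|Dv_t\|_2\ge c\|v_t\|_2$. Hence $\|f\|_\infty\ge c\|v_t\|_2$. By (5.4), the function $f_t=-f/\|v_t\|_2$ has the required properties. ∎

### 5.3 Proofs of the Corollaries

*Proof of Corollary 2.3.* Take $d=\log n$. The space $\mathcal V_0$ is spanned by the label vector $\sigma\in\{\pm1\}^V$. Up to a global sign, Theorem 2.2 shows that $x$ can be misclassified only if
$$Z_x:=\sigma_x\sum_{y\sim x}\sigma_y\le(\varepsilon_n/c)\log n .$$
For $z=\frac12\log(a/b)$,
$$\mathbb Ee^{-zZ_x}\le\exp\Big(\tfrac12\log n\,\big[a(e^{-z}-1)+b(e^z-1)\big]+o(1)\Big)=n^{-(\sqrt a-\sqrt b)^2/2+o(1)}.$$
Apply Markov's inequality to $e^{-zZ_x}$, and then to the number of such nodes. ∎

*Proof of Corollary 2.5.* Since $d/\log n\to\infty$, Bernstein's inequality on a basis of $\mathcal V$ gives, whp,
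$$\frac1d\sum_{y\sim x}f(y)=\Delta_xP_0f(x)+o(1)\|f\|_\infty\qquad(x\in V,\ f\in\mathcal V).$$
The matrix $P_0$ preserves $\mathcal V_0$ and has a bounded inverse on it. This proves the formula in part 1. For $k=2$, the function $\ell^\top\theta_x$ is affine in $\theta_x(1)$, with slope bounded away from zero. Its extremes are attained at pure nodes, so part 1 follows.

In part 2, (M) holds whp on each induced subgraph. Let $\ell_i$ be the least-squares coefficient of $R_t^{(i)}/\max|R_t^{(i)}|$ against the memberships on $V_i$. By part 1, whp this fit has uniform error $o(1)$ and $c\le|\ell_i|\le C$, with constants independent of $m$. Also $\mathbf 1^\top\ell_i=o(1)$, because the mean membership tends to $\mathbf 1/k$. Set $\ell_i=0$ if it is undefined or $|\ell_i|>C$.

The matrix $B\,\mathbb E[\theta\theta^\top]$ acts on $\mathbf 1^\perp$ as a positive scalar. So Bernstein's inequality gives $\Gamma_i(x)=(c'/m)\,\ell_i^\top\theta_x+o(1)$ uniformly, for a constant $c'>0$.

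The $\ell_i$ are independent and have permutation-invariant laws. Therefore $\mathbb E[\ell_i\ell_i^\top]$ acts on $\mathbf 1^\perp$ as a scalar bounded away from zero. By Chebyshev's inequality, the quadratic form $\frac1m\sum_i\ell_i\ell_i^\top$ is bounded below on $\mathbf 1^\perp$ with probability at least $1-C/m$.

On this event, $\Gamma(x)$ is within $o(1)$ of the image of $\theta_x$ under an affine embedding of the simplex with bounded distortion. Whp every pure membership is within $o(1)$ of some $\theta_x$. A simplex of nearly maximal volume inside the membership simplex has its vertices near the pure memberships. The barycentric coordinates are thus correct up to $o(1)$ and a permutation. ∎

*Proof of Corollary 2.4.* Each union of blocks induces a model satisfying (M). There are finitely many unions, so our results hold for all of them at once, with common $\rho_1$ and $\rho_3$.

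For a single block, $\Pi=0$, and (5.1) and (5.4) give $s_{2t}\le2\rho_1^ts_t$. For two or more blocks, (5.3) gives $s_{2t}\ge\rho_3^ts_t/3>0$. So the procedure selects a part containing several blocks.

By Corollary 2.5(1), the normalized curvatures on that part are within $o(1)$ of a function that is constant on blocks and has range at least $c$. The largest gap is at least $c/k-o(1)$, so it splits no block. Induction completes the proof. ∎

### 5.4 Computational Considerations

The proofs use optimal transport only through Lemma 4.4. The combinatorial lower bound on weighted curvature given by TLW also satisfies that lemma. It yields $\Psi$ on edges outside triangles, and on an isolated triangle it changes boundedly many terms of mass $O(1/d)$. All our results therefore hold with this bound in place of $\kappa$. Once the triangles are listed, each iteration then takes $O(|E|)$ real-number operations.

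## 6 Discussion

On sparse block models, Ricci flow from unit weights contains enough information for optimal two-block recovery, although it stretches no edge appreciably. The information lies in the deviation of the node curvature from its limit, and the same deviation encodes mixed memberships.

The results are asymptotic and assume exact arithmetic. Since $s_t$ decays geometrically, an implementation needs precision that grows with $t$. Our guarantees concern the node curvature and do not extend to the edge-cutting rule. We have not optimized the exponent $1/30$. Bounded average degree remains open, because the weights are then no longer close to constant.

## Appendix A. Proof of Proposition 5.1

Put $f_0=1/\Delta-1/\langle\Delta\rangle\in\mathcal V_0$. Lemma 4.4 gives $\Phi(1)(xy)=1-2\gamma(1/d_x+1/d_y)+r(xy)$. With (4.1), this yields
$$\|dv_0+4\gamma Uf_0\|_2=o(1).$$
If $\|f_0\|_2$ is bounded away from zero, then $v_0$ is slow and no admissible graph is degenerate. Passing to subsequences, we may therefore assume that $\|f_0\|_2\to0$. Then every admissible graph has $\|v_0\|_2\le\tau/d$, where $d^{-1/2}\le\tau=o(1)$.

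Choose a unit eigenfunction $f\in\mathcal V_0$ of $P_0$, with eigenvalue $\lambda>0$. It is bounded and has weighted mean zero. So, for a small $c$, the set $V_+=\{f\ge c\}$ has at least $cn$ nodes. By (A2), it spans a positive fraction of the edges. Set $\beta=n^{-3/5}$. Since $d\le n^{1/30}$,
$$\Xi^2|S|/|E|\le Cd^{6.05}n^{-0.95}\le\beta d^{-3}.\tag{A.1}$$

**Claim.** *Fix an admissible degenerate graph $G$. Let $X$ contain each edge inside $V_+$ independently, with a common probability in $[\beta,C\beta]$. Then $G-X$ is admissible and degenerate with probability $o(1)$, uniformly in $G$.*

The claim implies the proposition. Let $G_0$ be the random graph, and obtain $G_{i+1}$ from $G_i$ by deleting each edge inside $V_+$ with probability $\beta$. For fixed $i$, the squared Hellinger distance between the laws of $G_i$ and $G_0$ is $O(nd\beta^2)=o(1)$. So the events that $G_i$ is admissible and degenerate have the same probability up to $o(1)$. By the claim, their pairwise intersections have probability $o(1)$. Considering $G_0,\dots,G_{m-1}$ bounds this common probability by $1/m+o(1)$, for every fixed $m$.

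We now prove the claim. Since $n(\beta d)^2\to0$, whp $X$ is a matching with $c\beta|E|\le|X|\le C\beta|E|$. We suppose that $G-X$ is admissible and degenerate, and derive a contradiction outside an event of probability $o(1)$. All expectations are over the unconditioned law of $X$.

**Step 1: A common edge set.** Let $\chi=1-\mathbf 1_X$. Let $r'$ be the remainder for $G-X$, extended by zero, and put $\Phi'=\Psi(\cdot,\chi)+r'$. Define weights on all of $E$ by
$$w'_0=1,\qquad w'_{t+1}=\Phi'(w'_t)\,\frac{\langle\chi\rangle}{\langle\chi\Phi'(w'_t)\rangle},\qquad v'_t=w'_{t+1}-w'_t .$$
Off $X$, this is the Ricci flow of $G-X$. For $e\in X$, the formula for $\Psi$ gives
$$|w'_{t+1}(e)-1|\le\rho_0|w'_t(e)-1|+C\epsilon,\qquad|v'_{t+1}(e)|\le\rho_0|v'_t(e)|+C\max_{E\setminus X}|v'_t|.$$
Hence $w'_t\in\mathcal B(C\epsilon)$. By (5.2) for $G-X$, also $\|v'_t\|_\infty\le C\Xi\rho_1^t$ for $t\le T$.

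Put $\delta_t=w'_t-w_t$ and $\zeta_t=v'_t-v_t=\delta_{t+1}-\delta_t$. Let $K_t$ be the average of $\partial\hat F(\cdot,1)$ over the segment $[w_t,w_{t+1}]$. Let $K'_t$ be the average of $\partial\hat F(\cdot,\chi)$ over $[w'_t,w'_{t+1}]$. The bounds on $F-\hat F$ in Lemma 4.5 hold for the primed map too, by the same identity. Thus, for $t<T$,
$$\zeta_{t+1}=K'_t\zeta_t+(K'_t-K_t)v_t+b_t,\qquad|b_t|\le C\Xi\rho_1^tQ\mathbf 1_S.\tag{A.2}$$

Because $X$ is a matching, it removes a fraction $O(1/d)$ of each neighborhood. The computation proving (4.3) then shows that $K'_t-J_0$ has absolute row sums $O(\epsilon)$. Its absolute column sums are bounded, by (4.4). Schur's test gives $\|K'_t-J_0\|_{2\to2}=o(1)$.

**Step 2: Localizing the perturbation.** The normalizations give
$$|\langle\delta_t\rangle|=|\langle\mathbf 1_X(w'_t-1)\rangle|\le\langle\mathbf 1_X\rangle .$$
So Lemma 4.5 implies
$$|\delta_{t+1}|\le(J+C\epsilon Q)|\delta_t|+CQ\mathbf 1_{X\cup S}.$$
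Iterating from $\delta_0=0$, we obtain
$$Q(|\delta_t|+|\delta_{t+1}|+\mathbf 1_X)\le\omega_t:=\Lambda_tQ_t\mathbf 1_{X\cup S}.$$
Here $\Lambda_t\le C(t+1)(1+C\epsilon)^t$ is a number and $Q_t$ is a doubly stochastic matrix. Neither depends on $X$.

Since $0\le Q_t\mathbf 1_{X\cup S}\le1$, every $u\ge0$ that does not depend on $X$ satisfies, by (A.1),
$$\mathbb E\langle u\,\omega_t^i\rangle\le C\Lambda_t^i\beta\big(\|u\|_1+d^{-3}\Xi^{-2}\|u\|_\infty\big)\qquad(i=1,2).\tag{A.3}$$

Let $K=\partial\hat F(w_T)$, and define
$$\psi_t=(K^\top)^{-t}\Pi_{K^\top}Uf,\qquad\bar\psi_t=Q|\psi_{t+1}|,\qquad\bar v_t=Q\sum_{j=t}^T|v_j|.$$
These depend only on $G$. By (4.3), Lemma 4.3(a) applies to $K^\top$. Together with (5.2), it gives $\|\psi_0-Uf\|_2=o(1)$ and
$$\|\psi_t\|_2\le C\rho_3^{-t},\quad\|\psi_t\|_\infty\le C\Xi\rho_3^{-t},\quad\|\bar v_t\|_2\le C\rho_1^t\tau/d,\quad\|\bar v_t\|_\infty\le C\Xi\rho_1^t .$$
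Apply (A.3) to $\bar v_t^2$, $\bar\psi_t^2$ and $\bar v_t\bar\psi_t$. Summing over $t<T$ and using Markov's inequality shows that whp
$$\sum_t\rho_2^{-t}\|\omega_t\bar v_t\|_2\le\frac{\tau^{3/4}\sqrt\beta}d,\qquad\sum_t\rho_2^t\|\omega_t\bar\psi_t\|_2\le\frac{\sqrt\beta}{\tau^{1/4}},\qquad\sum_t\langle\omega_t\bar v_t\bar\psi_t\rangle\le\frac{\tau^{1/2}\beta}d.\tag{A.4}$$

**Step 3: The deletion excites a slow mode.** Let $h(x)=1/(d_x(d_x-1))$ if $X$ covers $x$, and $h(x)=0$ otherwise. Then
$$\Phi'(1)-\Phi(1)=-4\gamma Uh+O(\mathbf 1_S).$$
Both $\Phi(1)$ and $\Phi'(1)$ equal $1+O(1/d)$, and $\|h\|_1\le C\beta/d$. So their normalizing factors differ by $O(\beta/d)$. It follows that
$$\zeta_0=-c_1Uh+c_2\Phi(1)+O(\mathbf 1_S),$$
with scalars $c_1=4\gamma+o(1)$ and $c_2=O(\beta/d)$. In particular, $\|\zeta_0\|_2\le C\sqrt\beta\,d^{-3/2}$.

Pair this expression with $\psi_0$. The last two terms contribute $o(\beta/d)$, by $\langle\psi_0,\Phi(1)\rangle=\langle Uf\rangle+o(1)=o(1)$ and (A.1). For the first term,
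$$\langle\psi_0,Uh\rangle=\frac1{2|E|}\sum_xd_xh(x)D\psi_0(x),\qquad\Big\|D\psi_0-\frac{1+\lambda}2f\Big\|_2=o(1).$$
Since $h$ is supported on $V_+$, the multiple of $f$ contributes at least $c\beta/d$. Since $\mathbb E[d_xh(x)]\le C\beta$, the error has expected absolute value $o(\beta/d)$. Thus whp
$$|\langle\psi_0,\zeta_0\rangle|\ge c\beta/d.\tag{A.5}$$

**Step 4: The contradiction.** By (4.5),
$$|(K'_t-K_t)u|\le CQ(\omega_t\,Q|u|),\qquad|(K_t-K)\zeta_t|\le CQ(\omega_t\bar v_t).\tag{A.6}$$
By (A.1), $\|b_t\|_2\le C\rho_1^t\sqrt\beta\,d^{-3/2}$. Also $\|\zeta_T\|_2\le C\Xi\rho_1^T$. Apply Lemma 4.3(b) to (A.2), with $q=2$ and $\rho=\rho_2$. Using (A.4), we get
$$\|\zeta_t\|_2\le C\rho_2^t\,\tau^{3/4}\sqrt\beta/d\qquad(t\le T).$$

Since $K^\top\psi_{t+1}=\psi_t$, telescoping gives
$$\langle\psi_0,\zeta_0\rangle=\langle\psi_T,\zeta_T\rangle-\sum_{t<T}\langle\psi_{t+1},\zeta_{t+1}-K\zeta_t\rangle .$$
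By (A.2),
$$\zeta_{t+1}-K\zeta_t=(K'_t-K_t)\zeta_t+(K_t-K)\zeta_t+(K'_t-K_t)v_t+b_t.$$
The symmetry of $Q$, together with (A.1), (A.4) and (A.6), now yields
$$|\langle\psi_0,\zeta_0\rangle|\le C\Xi n^{-3}+C\beta d^{-3}+C\sum_{t<T}\Big(\|\omega_t\bar\psi_t\|_2\|\zeta_t\|_2+\langle\omega_t\bar v_t\bar\psi_t\rangle\Big)\le C\tau^{1/2}\beta/d .$$
This contradicts (A.5) and proves the claim. ∎

## Appendix B. Proof of Proposition 5.2

For $x\in V$, let $H=G-x$, and let $\iota$ restrict edge functions to $H$. If $G$ is admissible, then $H$ is admissible for the model without $x$, with slightly weaker constants. Removing $x$ changes $\Delta$ by $O(1/n)$. So Section 4 applies to $H$, whose objects we mark with the letter $H$. Put
$$K^H=\partial\hat F_H(w^H_\infty),\qquad\Pi^H=\Pi_{K^H}.$$

**Step 1: Few exceptional neighbors.** Let $L$ be the orthogonal projection of $\mathbb R^V$ onto $\mathcal V$. By (M), $\|Lh\|_\infty\le C\|h\|_1$. Extend $D_Hu$ by zero at $x$. Lemmas 4.2 and 4.3(a), with $DU=(I+P)/2$, give a deterministic $\eta=o(1)$ such that
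$$\|(I-L)D_Hu\|_2\le\eta\|u\|_2\qquad(u\in\operatorname{ran}\Pi^H).$$
Let $Y_x$ be the set of $y\ne x$ for which $|(I-L)D_Hu(y)|>\sqrt\eta\,\|u\|_2$ for some $u\in\operatorname{ran}\Pi^H$. Using an orthonormal basis of that space, we get $|Y_x|\le k\eta n$. Set $Y_x=\emptyset$ if $H$ is not admissible.

The set $Y_x$ is independent of the edges at $x$. With $\eta'=(\log(1/\eta))^{-1/2}$, Chernoff's inequality gives
$$\mathbb P\big(x\text{ has at least }\eta'd\text{ neighbors in }Y_x\big)\le(C\eta/\eta')^{\eta'd}=e^{-\omega(d)}=o(1/n).$$
So whp every $x$ has $o(d)$ neighbors in $Y_x$. The rest of the proof is deterministic.

**Step 2: Comparison with $H$.** The vectors $\iota\Phi(w)$ and $\Psi_H(\iota w)$ agree except on $S$ and on edges meeting a neighbor of $x$. There are $O(d^7)$ such edges. Every entry of both maps is bounded and $C$-Lipschitz in $\|\cdot\|_\infty$. Hence the difference of the normalizing factors has size and Lipschitz constant $O(d^7/|E|)$.

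It follows that $w\mapsto\iota F(w)-\hat F_H(\iota w)$ is bounded by $Cd^3/\sqrt n$ in $\|\cdot\|_2$. It is also Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_2$ with that constant. The same holds for $F_H-\hat F_H$. Therefore $\|F_H(\iota w_\infty)-\iota w_\infty\|_2\le Cd^3/\sqrt n$. Since $F_H$ contracts, the choice of $T$ gives
$$\|\iota w_j-w^H_\infty\|_2\le Cd^3/\sqrt n\qquad(j\ge T).$$

For $j\ge T$, put $h_j=\iota v_{j+1}-K^H\iota v_j$. The preceding bounds and (4.5) give $\|h_j\|_2\le Cd^3n^{-1/2}\|v_j\|_\infty$. Also $\|\iota J_0-J_0^H\iota\|_{\infty\to\infty}\le C/d$, so (4.3) and (5.1) give $\|h_j\|_\infty\le C\epsilon\|v_j\|_\infty$. Together,
$$\|h_j\|_*=o(1)\|v_j\|_\infty.\tag{B.1}$$

**Step 3: Control at one node.** Fix $t\ge2T$. For $T\le j\le t$, define
$$\mathcal N=\max_{T\le i\le t}\rho_2^{\,t-i}\|v_i\|_\infty,\qquad\mathcal N_j=\rho_2^{\,j-t}\mathcal N.$$
Then $\|v_j\|_\infty\le\mathcal N_j$. By (5.3) and the choice of $T$,
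$$\|v_T\|_*\le Cn\|v_T\|_2\le Cn(\rho_2/\rho_3)^{t-T}\mathcal N_T=o(\mathcal N_T).\tag{B.2}$$
Iterate $\iota v_{j+1}=K^H\iota v_j+h_j$ from time $T$. Lemma 4.3(a) with radius $\rho_1$, together with (B.1) and (B.2), gives
$$\|(I-\Pi^H)\iota v_j\|_\infty=o(\mathcal N_j).$$

Let $u_j=\Pi^H\iota v_j$, so $\|u_j\|_2\le C\mathcal N_j$. The function $Dv_j-D_Hu_j$ is $o(\mathcal N_j)$ away from $x$, and is bounded by $\mathcal N_j$ at $x$. Its image under $L$ is therefore $o(\mathcal N_j)$ everywhere. By the definition of $Y_x$,
$$(I-L)Dv_j(y)=o(\mathcal N_j)\qquad(y\notin Y_x\cup\{x\}).$$
On $Y_x$ this function is $O(\mathcal N_j)$. Average over the neighbors of $x$ and use Step 1. As $x$ was arbitrary,
$$\|PDv_j-PLDv_j\|_\infty=o(\mathcal N_j).\tag{B.3}$$

**Step 4: Closing the estimate.** By (5.1), (B.3) and $\langle v_j\rangle=0$, we have, uniformly in the entries,
$$Dv_{j+1}=\rho_0Dv_j+\gamma PLDv_j+o(\mathcal N_j),\qquad v_{j+1}=(1-2\gamma)v_j+2\gamma UDv_j+o(\mathcal N_j).$$
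Solve the first recursion, using (B.2) and $\rho_0<\rho_2$. This gives
$$Dv_j=P\varphi_j+o(\mathcal N_j),\qquad\varphi_j=\gamma\sum_{T\le i<j}\rho_0^{\,j-1-i}LDv_i\in\mathcal V.$$
By (5.3), $\|LDv_i\|_\infty\le C\|v_i\|_2\le C\rho_2^{\,i-t}\|v_t\|_2$. Hence $\|\varphi_j\|_\infty\le C\rho_2^{\,j-t}\|v_t\|_2$.

The second recursion now yields
$$\|v_j\|_\infty\le C\rho_2^{\,j-t}\|v_t\|_2+o(\mathcal N_j).$$
Thus $\mathcal N\le C\|v_t\|_2+o(\mathcal N)$, and so $\mathcal N\le C\|v_t\|_2$. The proposition follows with $f=\varphi_t$. ∎
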